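# The Worst-Case Bayesian Regret of Thompson Sampling with General Models, Losses and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Thompson sampling rest on sufficient conditions, such as a small eluder dimension or information ratio, while its failures are known through separate examples. We characterize its worst-case Bayesian regret for an arbitrary model class, bounded loss and feedback structure. The class need not be convex and the loss need not be observed. We define a one-round quantity $\Psi_T$, the *stalling coefficient*, and prove that the largest Bayesian regret over all priors lies between $c\Psi_T$ and $CL^3\Psi_T+4$. Here $L$ is logarithmic in the horizon $T$ and in the bracketing number of the class. The result covers all rates from polylogarithmic to linear, and a factor $L^2$ is unavoidable.

When the feedback identifies values, as in reinforcement learning from rewards or from preferences, we show that Thompson sampling matches the worst-case regret over subclasses of every algorithm that plays optimal decisions of candidate models, up to a factor $O(L^3)$ and an additive term of order $L\sqrt T$. We also show that in every finite partial monitoring game its regret is either $\widetilde O(\sqrt T)$ or linear.

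## 1 Introduction

Thompson sampling (TS) draws a model from the posterior and plays the decision that is optimal for it [Thompson, 1933]. The rule applies unchanged to bandits, episodic reinforcement learning (RL), learning from preferences and partial monitoring. Its performance varies widely. It is nearly optimal for linear bandits [Russo and Van Roy, 2016], but can need exponentially many rounds for convex bandits in high dimension [Bakhtiari et al., 2025].

For the *best possible* algorithm with observed rewards, the decision-estimation coefficient gives upper and lower bounds that match up to a model estimation cost and logarithmic factors [Foster et al., 2021, 2023a]. To our knowledge there is no corresponding result for TS. In this work we determine, for a general model class, how large the Bayesian regret of TS can be. Our contributions are as follows.

First, we give a *necessary and sufficient* condition for low regret. A prior stalls for $n$ rounds if $n$ decisions drawn from it cannot distinguish any two models in its support. The stalling coefficient is the largest product of the first-round regret and the stalling time. It determines the worst-case regret of TS up to three logarithmic factors, of which at least two are necessary.

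Second, we compare TS with *other algorithms*. If values are identifiable, any regret guarantee that optimism achieves on all subclasses transfers to TS, however that guarantee was proved. The transfer costs logarithmic factors and an additive $\sqrt T$ term. In the other direction there is an exponential separation.

Third, when there are finitely many decisions, we reduce the characterization to *pairs of models*. This gives an explicit dichotomy for TS in partial monitoring.

The main tool is a likelihood bound that is normalized by the posterior mass of the harmful models. It stays informative when that mass is small, which is the regime where the usual information budget loses polynomial factors.

### 1.1 Related works

**Upper bounds for TS.** Russo and Van Roy [2014] and Osband et al. [2013] use the fact that the sample and the truth have the same conditional law to transfer confidence-set analyses to TS. Osband and Van Roy [2017] argue on this basis that posterior sampling compares favorably with optimism. For preference feedback, Wu and Sun [2023] and Feng and Fu [2025] combine this fact with likelihood bounds based on bracketing numbers, under eluder-type conditions. We use the same two ingredients without a structural condition.

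The information ratio [Russo and Van Roy, 2016; Neu et al., 2022] gives another sufficient condition. Decoupling coefficients do so for optimistic variants of TS [Zhang, 2022; Chen et al., 2022]. Recent analyses of unmodified TS treat particular classes, including tabular and linear mixture MDPs [Goo and Hong, 2026] and convex ridge bandits [Li, 2026].

**Failures of TS.** Examples are known for revealing actions and sparse linear models [Russo and Van Roy, 2018], partial monitoring [Lattimore and Szepesvári, 2019] and convex bandits [Bakhtiari et al., 2025]. Positive results for partial monitoring assume strong observability [Tsuchiya et al., 2020].

**Complexity of decision making.** Like the constrained decision-estimation coefficient [Foster et al., 2023a], our coefficient concerns models that are close in Hellinger distance. It has no optimization over exploration distributions, because the prior supplies both the models and the decisions. With hidden rewards, the known upper and lower bounds on minimax complexity have additional gaps [Foster et al., 2023b]. Our characterization of TS is unaffected by hiding the rewards.

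## 2 Preliminary

**Notation.** We fix a horizon $T\ge2$. The letters $c,C$ denote positive absolute constants. All spaces are standard Borel, and all sets and maps are measurable. We write $\mathcal P(S)$ for the distributions on $S$, and set $1/0=\infty$.

**Decision making with general feedback.** Let $\mathcal M$ be a class of models. Under model $M$, a decision $\pi$ produces an observation with density $P_M(\cdot\mid\pi)$ with respect to a fixed $\sigma$-finite measure. It also incurs a loss $\Delta(M,\pi)\in[0,1]$, which the learner need not see.

Each model has a designated decision $\pi_M$. In applications $\Delta$ is the suboptimality gap and $\pi_M$ is optimal for $M$. Two models may differ only in their designated decisions, which accommodates tie-breaking. In episodic RL, $\pi$ is a policy and the observation is a trajectory.

The squared Hellinger distance at a decision is
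$$h_\pi^2(M,M')=\int\Big(\sqrt{P_M(o\mid\pi)}-\sqrt{P_{M'}(o\mid\pi)}\Big)^2do\in[0,2].$$

### 2.1 Bracketing number

**Definition 2.1.** Let $N$ be the smallest size of a partition of $\mathcal M$ with the following property. Each cell $i$ has a function $u_i$ such that, for every $M$ in the cell and every $\pi$,
$$P_M(\cdot\mid\pi)\le u_i(\cdot\mid\pi),\qquad \int u_i(o\mid\pi)\,do\le1+1/T.$$
We assume $N<\infty$ and put $L=\log(eNT^2)\ge2$.

A finite class has $N\le|\mathcal M|$. Models in one cell need not have similar losses or designated decisions. They do satisfy
$$h_\pi^2(M,M')\le\|P_M(\cdot\mid\pi)-P_{M'}(\cdot\mid\pi)\|_1\le2/T.\tag{1}$$

### 2.2 Stalling coefficient

For $\nu\in\mathcal P(\mathcal M)$, with all draws independent, define
$$\Delta(\nu)=\mathbb E_{M,M'\sim\nu}\,\Delta(M,\pi_{M'}),\qquad D_\nu(M,M')=\mathbb E_{M''\sim\nu}\,h^2_{\pi_{M''}}(M,M').$$
Thus $\Delta(\nu)$ is the first-round regret of TS with prior $\nu$, and $D_\nu$ measures how well that round separates two models. For a set $S$, let $\operatorname{diam}_\nu(S)=\sup_{M,M'\in S}D_\nu(M,M')$.

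**Definition 2.2 (Stalling coefficient).**
$$\Psi_T=\sup_{S\subseteq\mathcal M}\ \sup_{\nu\in\mathcal P(S)}\ \Delta(\nu)\cdot\min\Big\{T,\ \frac1{\operatorname{diam}_\nu(S)}\Big\}.$$

We will use two properties. The function $\sqrt{D_\nu}$ is an $L^2$ distance between square-root densities. Also, whenever $\nu(S)>0$,
$$D_{\nu(\cdot\mid S)}\le D_\nu/\nu(S).\tag{2}$$

## 3 Posterior sampling

The true model $M^*$ is drawn from a known prior $\mu$. After decisions $\pi_1,\dots,\pi_t$ and observations $o_1,\dots,o_t$, the posterior is
$$p_{t+1}(dM)=\frac{\Lambda_t(M)}{Z_t}\mu(dM),\qquad \Lambda_t(M)=\prod_{s\le t}\frac{P_M(o_s\mid\pi_s)}{P_{M^*}(o_s\mid\pi_s)},\qquad Z_t=\int\Lambda_t\,d\mu.\tag{3}$$
The factors involving $M^*$ cancel in the posterior. We write $\mathbb P_M$ and $\mathbb E_M$ when the true model is fixed to be $M$. Under $\mathbb P_M$, both $\Lambda_t(M')$ and $Z_t$ are nonnegative supermartingales starting at one.

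## 4 Regret of Thompson sampling

### 4.1 Algorithm

**Algorithm 1 (Thompson sampling).** For $t=1,\dots,T$:

1. Draw $M_t\sim p_t$.
2. Play $\pi_t=\pi_{M_t}$ and observe $o_t$.
3. Update the posterior by (3).

We study
$$\mathrm{Reg}(\mu,T)=\mathbb E\sum_{t=1}^T\Delta(M^*,\pi_t),\qquad \mathrm{Reg}^{\rm TS}(T)=\sup_{\mu\in\mathcal P(\mathcal M)}\mathrm{Reg}(\mu,T).$$
Given the past, $M^*$ and $M_t$ are independent draws from $p_t$. Hence
$$\mathrm{Reg}(\mu,T)=\sum_{t=1}^T\mathbb E\,\Delta(p_t).\tag{4}$$

### 4.2 Theoretical guarantee

**Theorem 4.1 (Characterization).** For every model class, loss and feedback structure,
$$c\,\Psi_T\ \le\ \mathrm{Reg}^{\rm TS}(T)\ \le\ CL^3\,\Psi_T+4.$$

**Proposition 4.2.** There are finite classes and horizons, with $L$ arbitrarily large, for which $\Psi_T\le2$ and $\mathrm{Reg}^{\rm TS}(T)\ge cL^2$.

**Comparison with other algorithms.** Call an algorithm *$S$-proper* if it only plays decisions in $\{\pi_M:M\in S\}$. Model-based optimism, greedy maximum likelihood and feel-good TS are $S$-proper when run on the class $S$ without forced exploration. Define the *hereditary regret*
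$$\mathrm{Reg}^{\rm her}(T)=\sup_{S\subseteq\mathcal M}\ \sup_{\nu\in\mathcal P(S)}\ \inf_{S\text{-proper algorithms}}\ \mathbb E_{M^*\sim\nu}\sum_{t=1}^T\Delta(M^*,\pi_t).$$

**Assumption 4.3 (Identifiable values).** There are value functions $f_M$ and a constant $\sigma>0$ such that
$$\Delta(M,\pi)=f_M(\pi_M)-f_M(\pi),\qquad |f_M(\pi)-f_{M'}(\pi)|\le\sigma\,h_\pi(M,M').$$

Total variation is at most $h_\pi$, so the assumption holds with $\sigma=1$ whenever a total reward in $[0,1]$ is observed. This includes bandits, MDPs and partially observable MDPs.

It also holds for preferences. Suppose the learner sees trajectories $\tau\sim\pi$ and $\tau'\sim\pi_{\rm ref}$, and a bit with mean $\Phi(r(\tau)-r(\tau'))$, where $r\in[0,1]$ and $\Phi'\ge1/\kappa$ on $[-1,1]$. Take $f_M(\pi)=\mathbb E_M[r(\tau)-r(\tau')]$. Changing the trajectory law changes this by at most $2h_\pi$. The conditional means of the bit differ by at most $2h_\pi$ on average, so changing $r$ contributes at most $2\kappa h_\pi$. Thus $\sigma=2\kappa+2$ suffices.

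**Theorem 4.4.** Under Assumption 4.3,
$$\mathrm{Reg}^{\rm her}(T)\le\mathrm{Reg}^{\rm TS}(T)\le C\big(L^2\log T\cdot\mathrm{Reg}^{\rm her}(T)+\sigma L\sqrt T+1\big).$$

So a worst-case guarantee for optimism that holds on every subclass yields a guarantee for TS under every prior. Three examples show the limits of this comparison.

- *Optimism can be exponentially worse.* For $i,j\in\{1,\dots,n\}$, let decision $i$ in model $j$ give the deterministic reward $(\frac12+\frac i{2n})\mathbf 1\{i\le j\}$, and take $T=n$. In model 1, optimism plays $n,n-1,\dots$ and has regret at least $(n-1)/2$. Now let $a$ and $b$ be the smallest and largest models in the support of a prior $\nu$. Then $D_\nu(a,b)=2(1-\nu(a))\ge1-\nu(a)^2\ge\Delta(\nu)$. Hence $\Psi_T\le1$ and TS has regret $O(\log^3n)$.
- *The $\sqrt T$ term is needed.* Take two arms with unit Gaussian noise. One model has means $(\frac12,\frac12)$ and designates arm 1. The other has means $(\frac12-\frac1{2\sqrt T},\frac12)$. Then $\mathrm{Reg}^{\rm her}(T)=0$, while the uniform prior gives $\Psi_T\ge c\sqrt T$.
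- *The assumption is needed.* Take two models with identical observations, where the only nonzero loss is $\Delta(M_2,\pi_{M_1})=1$. Then $\mathrm{Reg}^{\rm her}(T)=0$, while TS with the uniform prior has regret $T/4$.

**Finitely many decisions.** Let $g(M,M')=\max\{h^2_{\pi_M}(M,M'),\,h^2_{\pi_{M'}}(M,M')\}$ and
$$\psi_T=\sup_{M,M'}\Delta(M,\pi_{M'})\min\{T,1/g(M,M')\}.$$

**Corollary 4.5.** If there are at most $A$ designated decisions, then $c\psi_T\le\mathrm{Reg}^{\rm TS}(T)\le CAL^3\psi_T+4$.

In a finite partial monitoring game, outcomes are drawn independently from an unknown distribution $x$ on $d$ points. Action $a$ has expected loss $\langle\ell_a,x\rangle$, with $\ell_a\in[0,1]^d$. It produces a signal with law $Q_ax$ for a known matrix $Q_a$. Let $\mathcal C_a$ be the polytope of distributions for which $a$ is optimal. The models are the pairs $(x,a)$ with $x\in\mathcal C_a$, so the worst case also ranges over tie-breaking.

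**Corollary 4.6 (Dichotomy).** Suppose that for all actions $a,b$ and all $x\in\mathcal C_a$, $y\in\mathcal C_b$,
$$Q_ax=Q_ay\ \text{ and }\ Q_bx=Q_by\quad\Longrightarrow\quad\langle\ell_b-\ell_a,x\rangle=0.\tag{5}$$
Then $\mathrm{Reg}^{\rm TS}(T)=O(\sqrt T\log^3T)$. Otherwise $\mathrm{Reg}^{\rm TS}(T)=\Theta(T)$. The constants depend on the game.

In particular, the $T^{2/3}$ regime of the minimax classification [Bartók et al., 2014] never occurs for TS.

### 4.3 Key ideas in proving Theorem 4.1

The usual information budget controls the sum over rounds of the *average* distance between two posterior samples. This is too weak here. Consider two models, where only the decision of the second is informative and the second has posterior mass $q_t$. The regret in round $t$ is of order $q_t$, but the average distance is of order $q_t^2$. A bound on $\sum_tq_t^2$ gives only $\sqrt T$ regret, although $\Psi_T$ is bounded.

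We therefore normalize by the mass of the harmful models. For a weight $w:\mathcal M^2\to[0,1]$ and a distribution $p$, set
$$R_p(M)=\int w(M,M')\,p(dM'),\qquad J_p(M)=\frac{1}{R_p(M)}\int w(M,M')D_p(M,M')\,p(dM'),$$
except that $J_p(M)=0$ when $R_p(M)<1/T$.

**Lemma 4.7 (Weighted likelihood bound).** For every prior and every fixed weight $w$, TS satisfies
$$\sum_{t=1}^T\mathbb E\,J_{p_t}(M^*)\le9L^2.$$

In the two-model example, this bounds $\sum_tq_t$ when the first model is true. It is less useful when the rare model is true. However, the truth and the sample are exchangeable, so the loss of a pair can be charged to either member. We use the symmetric weight
$$w(M,M')=\tfrac12\big(\Delta(M,\pi_{M'})+\Delta(M',\pi_M)\big)\tag{6}$$
and charge each pair to the member with the smaller $R_p$.

### 4.4 Proof sketch of Theorem 4.1

The full proof is in Appendix B. View (6) as a weighted graph on the models, with squared edge lengths $D_p$.

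**Step I: Short edges are sparse.** The definition of $\Psi_T$ bounds the average degree inside a set of small diameter. Averaging over Euclidean balls extends this to all sets: edges with $D_p\le r$ have average degree $O(L\Psi_Tr)$.

**Step II: Bounding the regret of one round.** By Step I, most of the edge weight lies on edges that are long relative to the degree of one endpoint. This gives
$$\Delta(p)\le CL\Psi_T\Big(\int J_p\,dp+\frac1T\Big)+\frac4T.$$
Lemma 4.7 and (4) then give the upper bound.

**Step III: Stalled priors force regret.** A small change in the posterior might move TS toward informative decisions. A stopping-time argument shows that, with constant probability, this does not happen within $c/\operatorname{diam}_\nu(S)$ rounds.

## 5 Conclusion

The worst-case Bayesian regret of TS is determined, up to a factor $O(L^3)$ and an additive constant, by priors on which it stalls. Whether the right factor is $L^2$ or $L^3$ remains open. For nonparametric classes $L$ can be polynomial in $T$, and the two bounds are then further apart. Our results concern exact posteriors, correctly specified priors and one sample per round. Rules that combine several samples, as in dueling bandits, need a separate analysis because (2) can fail for them.

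## Appendix A. Weighted likelihood bound

We prove Lemma 4.7. The first step is a Shtarkov-type bound [Shtarkov, 1987]. Raising likelihoods to a power below one is a standard way to obtain Hellinger bounds [Zhang, 2006]. Here the power appears only in the analysis, and is close enough to one that the tempered and exact posteriors can be compared.

**Bounding the posterior density.** Define
$$B_t=\frac{\sum_{i=1}^N\prod_{s\le t}u_i(o_s\mid\pi_s)}{\int\prod_{s\le t}P_M(o_s\mid\pi_s)\,\mu(dM)}.$$
The ratio of consecutive denominators is the predictive density of $o_t$. Under the marginal law of the history, $(1+1/T)^{-t}B_t$ is therefore a nonnegative supermartingale starting at $N$. Ville's inequality gives
$$\mathbb P\big(\max_{t\le T}B_t>eNT\big)\le1/T.\tag{7}$$
Moreover, $\Lambda_t(M')/Z_t\le B_t$ for every $M'$. Taking $M'=M^*$ gives $Z_t\ge1/B_t$.

**Comparing the two posteriors.** Let $\beta=1-1/L\ge1/2$, abbreviate $w=w(M^*,\cdot)$, and set
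$$U_t=\int w\,\Lambda_t^\beta\,d\mu,\qquad W_t=\int w\,\Lambda_t\,d\mu=R_{p_{t+1}}(M^*)\,Z_t.$$
Hölder's inequality gives $U_t\le W_t^\beta$.

Call $t\in\{0,\dots,T-1\}$ *active* if $B_t\le eNT$ and $R_{p_{t+1}}(M^*)\ge1/T$. For active $t$,
$$W_t\ge Z_t/T\ge e^{-L},\qquad \Lambda_t(M')\le eNT\,Z_t\le e^LW_t\quad\text{for all }M'.$$
The second inequality implies $\Lambda_t^\beta\ge e^{-1}W_t^{-1/L}\Lambda_t$. Put
$$V_t=\int w(M')\,\Lambda_t(M')^\beta\,D_{p_{t+1}}(M^*,M')\,\mu(dM').$$
For active $t$ we obtain
$$U_t\ge e^{-1}W_t^\beta\ge e^{-L},\qquad V_t\ge e^{-1}W_t^\beta J_{p_{t+1}}(M^*)\ge e^{-1}U_tJ_{p_{t+1}}(M^*).\tag{8}$$

**The potential.** Let $\mathbb E_t$ condition on $M^*$ and the first $t$ rounds. Lemma E.1 gives $\mathbb E_tU_{t+1}\le U_t-V_t/L$.

Let $\Gamma_t=\log(1+e^LU_t)$, so that $\Gamma_t\ge0$ and $\Gamma_0\le L+1$. By concavity and (8),
$$\mathbb E_t\Gamma_{t+1}-\Gamma_t\le-\frac{e^L}{1+e^LU_t}\cdot\frac{V_t}L\le-\frac{\mathbf 1\{t\text{ active}\}}{2eL}\,J_{p_{t+1}}(M^*).$$
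Summing, the active indices contribute at most $2eL(L+1)$ in expectation.

At an inactive index, either $J_{p_{t+1}}(M^*)=0$ or the event in (7) occurs. Since $J\le2$, these indices contribute at most 2. Finally, $2eL(L+1)+2\le9L^2$ for $L\ge2$. ∎

## Appendix B. Proof of Theorem 4.1

If $\Psi_T=0$, then $\Delta(\nu)=0$ for every $\nu$ and the theorem follows from (4). Assume $\Psi_T>0$, and let $w$ be the weight (6).

### Step I: Short edges are sparse

**Lemma B.1.** There is $K=CL\Psi_T$ such that, for every distribution $p$, set $S$ and $r\ge1/T$,
$$\iint_{S\times S}w\,\mathbf 1\{D_p\le r\}\,dp\,dp\le K\,r\,p(S).$$

*Proof.* First let $S'$ be a set of positive mass on which $D_p\le r'$, where $r'\ge1/T$. For $\nu=p(\cdot\mid S')$, inequality (2) gives
$$\min\{T,1/\operatorname{diam}_\nu(S')\}\ge p(S')/r'.$$
Since $\Delta(\nu)=p(S')^{-2}\iint_{S'\times S'}w\,dp\,dp$, Definition 2.2 yields
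$$\iint_{S'\times S'}w\,dp\,dp\le\Psi_T\,r'\,p(S').\tag{9}$$
This also holds when $p(S')=0$.

We next average over balls, as in the Euclidean partitions of Charikar et al. [1998]. Choose a representative of each bracketing cell. Lemma E.3 maps the representatives into $\mathbb R^k$, with $1\le k\le CL$, multiplying their $\sqrt{D_p}$ distances by factors in $[1,2]$. Let $\phi(M)$ be the image of the representative of $M$.

By (1), each model is within distance $\sqrt{2r}$ of its representative. Hence
$$D_p(M,M')\le r\quad\Longrightarrow\quad\|\phi(M)-\phi(M')\|\le2(1+2\sqrt2)\sqrt r\le8\sqrt r.$$

Let $\rho=16\sqrt{kr}$, and let $v$ be the volume of a ball of radius $\rho$. For $y\in\mathbb R^k$ define
$$S_y=\{M\in S:\|\phi(M)-y\|\le\rho\}.$$
On $S_y$ we have $\sqrt{D_p}\le2\rho+2\sqrt{2r}\le35\sqrt{kr}$, so (9) applies with $r'=1225kr$.

Integrate (9) over $y$. Each model of $S$ belongs to $S_y$ for a set of $y$ of volume $v$. By Lemma E.4, each pair in $S$ with $D_p\le r$ belongs to $S_y$ for a set of volume at least $v/2$. The lemma follows for any $K\ge2450k\Psi_T$. ∎

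### Step II: Bounding the regret of one round

Charging an edge to its endpoint of lower degree is a classical device for sparse graphs [Chiba and Nishizeki, 1985].

**Lemma B.2.** For every distribution $p$,
$$\Delta(p)\le32K\int J_p\,dp+\frac{2K+4}T.$$

*Proof.* Let $\gamma=w\cdot(p\otimes p)$. This is a symmetric measure with total mass $\int R_p\,dp=\Delta(p)$. Write $s(M,M')=\min\{R_p(M),R_p(M')\}$. Every pair belongs to at least one of the following four sets.

1. *Pairs with $s<1/T$.* Their mass is at most $2\int R_p\mathbf 1\{R_p<1/T\}\,dp\le2/T$.

2. *Pairs with $D_p\le1/T$.* Their mass is at most $K/T$ by Lemma B.1.

3. *Pairs with $s\ge1/T$ and $D_p>s/(8K)$.* By symmetry and Markov's inequality, their mass is at most
$$2\gamma\Big\{R_p(M)\ge\frac1T,\ D_p(M,M')>\frac{R_p(M)}{8K}\Big\}\le16K\int J_p\,dp.$$

4. *Pairs with $1/T<D_p\le s/(8K)$.* Group them by $s\in(2^{-j-1},2^{-j}]$ for $j\ge0$. Both models of a pair in group $j$ lie in $S_j=\{R_p>2^{-j-1}\}$. If the group is nonempty, then $r=2^{-j}/(8K)>1/T$, and Lemma B.1 bounds its mass by $2^{-j}p(S_j)/8$. Since $\sum_j2^{-j}\mathbf 1\{R_p>2^{-j-1}\}\le4R_p$, the total mass is at most $\Delta(p)/2$.

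Add the four bounds and rearrange. ∎

The conditional law of $M^*$ is $p_t$, so $\mathbb E\int J_{p_t}dp_t=\mathbb EJ_{p_t}(M^*)$. Combining (4) with Lemmas B.2 and 4.7 gives
$$\mathrm{Reg}(\mu,T)\le288KL^2+2K+4\le CL^3\Psi_T+4.$$

### Step III: Stalled priors force regret

Fix $S$ and $\nu\in\mathcal P(S)$, and put
$$\delta=\operatorname{diam}_\nu(S),\qquad n=\min\{T-1,\lfloor1/(576\delta)\rfloor\}.$$
Run TS with prior $\nu$ and true model $M\in S$. The posterior is almost surely well defined for $\nu$-almost every $M$, and we consider only such $M$. Let $\tau$ be the minimum of $n$ and the first time $t$ with $Z_t<1/8$.

The event $\{t\le\tau\}$ is determined before round $t$, and on it $p_t\le8\Lambda_{t-1}\nu$. Since $\mathbb E_M\Lambda_{t-1}(M'')\le1$ for every $M''$, each $M'\in S$ satisfies
$$\mathbb E_M\sum_{t\le\tau}h^2_{\pi_t}(M,M')\le8nD_\nu(M,M')\le8n\delta.$$
Let $F(M')$ be the event that $\Lambda_t(M')<1/4$ for some $t\le\tau$. Lemma E.2 gives $\mathbb P_M(F(M'))\le48n\delta$.

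If $Z_\tau<1/8$, then $F(M')$ occurs for a set of models $M'$ of $\nu$-mass greater than $1/2$. By Fubini's theorem and Markov's inequality,
$$\mathbb P_M(Z_\tau<1/8)\le96n\delta.$$
Outside this event, $\tau=n$.

Fix $0\le t\le n$ and $M'\in S$. Markov's inequality also gives $\mathbb P_M(Z_t>4)\le1/4$. So with probability at least $1-144n\delta-1/4\ge1/2$, both $\Lambda_t(M')\ge1/4$ and $Z_t\le4$ hold. Thus $\mathbb E_M[\Lambda_t(M')/Z_t]\ge1/32$.

The expected loss in round $t+1$ is therefore
$$\iint\Delta(M,\pi_{M'})\,\mathbb E_M\Big[\frac{\Lambda_t(M')}{Z_t}\Big]\nu(dM)\,\nu(dM')\ge\frac{\Delta(\nu)}{32}.$$
There are $n+1\ge\min\{T,1/\delta\}/576$ such rounds. Taking the supremum over $S$ and $\nu$ proves the lower bound. ∎

## Appendix C. Proof of Theorem 4.4

TS with a prior on $S$ is $S$-proper, which proves the first inequality. For the second, write $H=\mathrm{Reg}^{\rm her}(T)$ and $v_M=f_M(\pi_M)$, and let
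$$\theta(\varepsilon)=\max\{256\sigma^2/\varepsilon^2,\ 3072H/\varepsilon\}.$$

**Lemma C.1.** Let $\varepsilon>32H/T$. Suppose a model $M$, a set $G$ and a number $z$ satisfy
$$f_M(\pi_{M'})\le z\quad\text{and}\quad v_{M'}\ge z+\varepsilon/2\qquad\text{for all }M'\in G.$$
Then every $\nu\in\mathcal P(G)$ has $I:=\int D_\nu(M,M')\,\nu(dM')\ge1/\theta(\varepsilon)$.

*Proof.* We may assume $I\le\varepsilon^2/(256\sigma^2)$. Discard the models with informative decisions by setting
$$S=\Big\{M''\in G:\int h^2_{\pi_{M''}}(M,M')\,\nu(dM')\le2I\Big\}.$$
Markov's inequality gives $\nu(S)\ge1/2$. Let $\nu'=\nu(\cdot\mid S)$. Every decision $\pi$ available to an $S$-proper algorithm satisfies $\int h_\pi^2(M,M')\,\nu'(dM')\le4I$.

Run any such algorithm on $M$, and draw $M'\sim\nu'$ independently. Fix a round $t\le T$ with $t-1\le1/(96I)$. By Lemma E.2,
$$\mathbb P\big(\Lambda_{t-1}(M')<1/4\big)\le24(t-1)I\le1/4.$$
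Since $f_M(\pi_t)\le z$, Assumption 4.3 and Markov's inequality give
$$\mathbb P\big(f_{M'}(\pi_t)>z+\varepsilon/4\big)\le64\sigma^2I/\varepsilon^2\le1/4.$$
Outside these two events, $\Lambda_{t-1}(M')\Delta(M',\pi_t)\ge\varepsilon/16$. A change of measure yields
$$\int\mathbb E_{M'}\Delta(M',\pi_t)\,\nu'(dM')\ge\int\mathbb E_M\big[\Lambda_{t-1}(M')\Delta(M',\pi_t)\big]\nu'(dM')\ge\frac\varepsilon{32}.$$
Hence $H\ge\frac\varepsilon{32}\min\{T,1/(96I)\}$. The minimum cannot equal $T$, because $\varepsilon>32H/T$. So $1/I\le3072H/\varepsilon$. ∎

Fix $\varepsilon>32H/T$ and define
$$w_1(M,M')=\mathbf 1\{f_M(\pi_{M'})\le v_M-\varepsilon,\ v_{M'}\ge v_M-\varepsilon/2\},\qquad w_2(M,M')=\mathbf 1\{v_{M'}\ge v_M+\varepsilon/2\}.$$
Then
$$\mathbf 1\{\Delta(M,\pi_{M'})\ge\varepsilon\}\le w_1(M,M')+w_2(M',M).\tag{10}$$

The set $G=\{M':w_i(M,M')=1\}$ satisfies the hypothesis of Lemma C.1, with $z=v_M-\varepsilon$ for $i=1$ and $z=v_M$ for $i=2$. For the weight $w_i$ we have $R_p(M)=p(G)$. If this is at least $1/T$, then (2) and Lemma C.1 give
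$$J_p(M)\ge p(G)\int D_{p(\cdot\mid G)}(M,M')\,p(dM'\mid G)\ge R_p(M)/\theta(\varepsilon).$$
Lemma 4.7 now yields $\sum_t\mathbb E\,w_i(M^*,M_t)\le9L^2\theta(\varepsilon)+1$.

Since $M^*$ and $M_t$ are exchangeable, (10) implies
$$\sum_{t=1}^T\mathbb P\big(\Delta(M^*,\pi_t)\ge\varepsilon\big)\le18L^2\theta(\varepsilon)+2.$$
Integrate over $\varepsilon\in[0,1]$, using the trivial bound $T$ below $\varepsilon_0=\max\{32H/T,\ \sigma L/\sqrt T,\ 1/T\}$. This gives
$$\mathrm{Reg}(\mu,T)\le T\varepsilon_0+CL^2\big(\sigma^2/\varepsilon_0+H\log T\big)+2,$$
which proves the theorem. ∎

## Appendix D. Proofs of the remaining results

### D.1 Proposition 4.2

**Construction.** Let $m\ge12$ be even, $n=m/2$ and $T=n2^{m+3}$. The models are $M_0$ and $M_{k,y}$, for $1\le k\le m$ and $y\in\mathbb F_2^m$. Their designated decisions are $0$ and $k$, respectively.

Decision $j$ reveals $j$ independent pairs $(x_k,b_k)_{k\le j}$. Each is uniform on $\mathbb F_2^m\times\mathbb F_2$, except that $b_k=\langle x_k,y\rangle$ under $M_{k,y}$. We say that $j$ *probes* group $k$ if $j\ge k$. The loss is one if the model is $M_0$ and $j\ge1$, and zero otherwise. Note that $L=\Theta(m)$.

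**The coefficient.** Suppose $\Delta(\nu)>0$, so that $M_0$ is in the support of $\nu$. Let $q=1-\nu(M_0)\ge\Delta(\nu)$, and take $M_{k,y}$ in the support with $k$ minimal. Every nonzero decision in the support probes group $k$. So $D_\nu(M_0,M_{k,y})=(2-\sqrt2)q$, and hence $\Psi_T\le2$.

**The regret.** Spread prior mass $2^{-k-1}$ uniformly over group $k$, and give the remainder, which is at least $1/2$, to $M_0$. Work under $M_0$. Let $n_k(t)$ count the probes of group $k$ in the first $t$ rounds.

Let $E_t$ be the event that, for every $k$, the first $\min\{n,n_k(t)\}$ observed vectors $x_k$ are linearly independent. A union bound and Ville's inequality give
$$\mathbb P\big(E_T,\ \max_{t\le T}Z_t\le4\big)\ge1-m2^{n-m}-1/4\ge1/2.\tag{11}$$

After $i$ linearly independent probes of a group, a fraction $2^{-i}$ of its models survive, each with likelihood ratio $2^i$. On the event $F_{k,t}=E_{t-1}\cap\{n_k(t-1)<n\}$, each group $j\ge k$ therefore has posterior mass $2^{-j-1}/Z_{t-1}$. On this event, a probe of group $k$ is the decision $k$ itself with conditional probability at least $1/2$. So decision $k$ is played at least $X_k/2$ times in expectation, where
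$$X_k=\sum_{t=1}^T\mathbb P(F_{k,t},\ \pi_t\ge k).$$

Counting the first $n$ probes gives $X_k\ge n\,\mathbb P(E_T,\ n_k(T)\ge n)$. The formula for the posterior masses gives
$$X_k\ge T2^{-m-3}\,\mathbb P\big(E_T,\ n_k(T)<n,\ \max_{t\le T}Z_t\le4\big).$$
Adding these and using (11), we get $2X_k\ge n/2$. Summing over $k$ and multiplying by the prior mass of $M_0$, the Bayesian regret is at least $mn/16\ge cL^2$. ∎

### D.2 Corollary 4.5

The uniform distribution on $\{M,M'\}$ shows that $\Psi_T\ge\psi_T/4$.

Conversely, fix $S$ and $\nu$, and let $q_a=\nu\{M:\pi_M=a\}$. If $M,M'\in S$ designate $a$ and $b$, then $\operatorname{diam}_\nu(S)\ge\min\{q_a,q_b\}\,g(M,M')$. Summing over decisions of positive mass,
$$\Delta(\nu)\min\Big\{T,\frac1{\operatorname{diam}_\nu(S)}\Big\}\le\psi_T\sum_{a,b}\frac{q_aq_b}{\min\{q_a,q_b\}}\le2A\psi_T.$$
Apply Theorem 4.1. ∎

### D.3 Corollary 4.6

If (5) fails, some pair has positive loss and $g=0$. Then $\psi_T=\Omega(T)$.

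Suppose (5) holds, and fix $a,b$. Split $\mathcal C_a\times\mathcal C_b$ into finitely many polytopes on each of which
$$\xi(x,y)=\|Q_a(x-y)\|_1+\|Q_b(x-y)\|_1$$
is linear. By (5), the linear function $\langle\ell_b-\ell_a,x\rangle$ vanishes at every vertex where $\xi$ does. There are finitely many vertices, so some finite $C'$ satisfies $\langle\ell_b-\ell_a,x\rangle\le C'\xi(x,y)$ at all of them. By linearity, this holds everywhere.

Since $\xi\le4\sqrt g$ and $\sqrt g\min\{T,1/g\}\le\sqrt T$, we get $\psi_T=O(\sqrt T)$. Rounding each coordinate of $x$ up to a multiple of $1/(dT)$ gives $N\le(dT+1)^d$. Thus $L=O(\log T)$, and Corollary 4.5 applies. ∎

## Appendix E. Technical lemmas

**Lemma E.1.** For densities $P,P'$ at squared Hellinger distance $h^2$, and $\beta\in[1/2,1)$,
$$\int(P')^\beta P^{1-\beta}\le1-(1-\beta)h^2.$$

*Proof.* The weighted AM–GM inequality gives $(P')^\beta P^{1-\beta}\le(2\beta-1)P'+(2-2\beta)\sqrt{PP'}$. Integrate, using $\int\sqrt{PP'}=1-h^2/2$. ∎

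The next lemma is a stopped form of Hellinger subadditivity (compare Foster et al. [2021]).

**Lemma E.2.** For any algorithm, models $M,M'$ and bounded stopping time $\tau$,
$$\mathbb P_M\Big(\min_{t\le\tau}\Lambda_t(M')<\tfrac14\Big)\le6\,\mathbb E_M\sum_{t\le\tau}h^2_{\pi_t}(M,M').$$

*Proof.* Write $X_t=\sqrt{\Lambda_t(M')}=X_{t-1}Y_t$, where $Y_t$ is the square root of the likelihood ratio of $o_t$. Let $h_t=h_{\pi_t}(M,M')$. Given the past and $\pi_t$, we have $\mathbb E[Y_t-1]=-h_t^2/2$ and $\mathbb E(Y_t-1)^2\le h_t^2$. The conditional expected increment of $(X_t-1)^2$ is therefore at most
$$-(X_{t-1}-1)X_{t-1}h_t^2+X_{t-1}^2h_t^2=X_{t-1}h_t^2.$$
Let $\tau'$ be the minimum of $\tau$ and the first time that $|X_t-1|>1/2$. Then
$$\mathbb E(X_{\tau'}-1)^2\le\tfrac32\,\mathbb E\sum_{t\le\tau}h_t^2.$$
On the event in the lemma, $(X_{\tau'}-1)^2>1/4$. Apply Markov's inequality. ∎

**Lemma E.3 (Johnson and Lindenstrauss [1984]).** Any $N$ points of a Hilbert space admit a map $\phi$ into $\mathbb R^k$, with $1\le k\le C\log(eN)$, such that $\|x-y\|\le\|\phi(x)-\phi(y)\|\le2\|x-y\|$ for all pairs.

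**Lemma E.4.** Two balls of radius $\rho$ in $\mathbb R^k$ whose centers are at distance $s\le\rho/(2\sqrt k)$ share at least half their volume.

*Proof.* Let $\omega_k$ be the volume of the unit ball. The part of one ball outside the other meets each line parallel to the line of centers in length at most $s$. Its volume is therefore at most $s\,\omega_{k-1}\rho^{k-1}$. Now use $\omega_{k-1}\le\sqrt k\,\omega_k$. ∎
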